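# A primal-dual algorithm for separable Bregman divergence minimization with a linear rate depending only on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mályusz and Varga [18] proposed a primal-dual row action algorithm for the Young programming problem, a symmetric form of separable Bregman divergence minimization under linear constraints. Their main theorem asserts convergence with no extra condition on the divergence or the matrix, and gives no rate. We show that their algorithm can be arbitrarily slow. We then give a modified algorithm, which applies their iteration to rescaled rows and auxiliary curves. Under the same hypotheses, which include positive primal and dual starting points, it brings both iterates within distance $\epsilon$ of the optimal solution in $O(n^4\log n\,\log(C/\epsilon))$ such iterations, in exact real arithmetic. Here $n$ is the number of variables. The matrix, the divergence and the starting points enter only through $C$.

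## 1 Introduction

This paper gives a linearly convergent algorithm for the Young programming problem of Kas et al. [14]. The problem is defined by a matrix $A$ with $n$ columns, two positive starting vectors and a continuous, strictly decreasing function $\varphi$. The row action methods of Bregman [1], Censor [2] and Csiszár [6] solve it under additional conditions. Mályusz and Varga [18] alternated primal and dual row action steps, and their Theorem 5.1 states that this converges to the optimal solution without such conditions. They left the complexity of the problem for different functions $\varphi$ as a question for further research.

Our main result, Theorem 5.4, gives one bound for all $\varphi$. We call one iteration of the algorithm of [18] a *sweep*. Our algorithm changes the curves, and rescales and orthonormalizes the rows, between sweeps. For all small $\epsilon$, its primal and dual iterates are within distance $\epsilon$ of the optimal ones after

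$$O\big(n^4\log n\cdot\log(n\kappa W/\epsilon)\big)$$

sweeps in exact arithmetic. Here $\kappa$ is the circuit imbalance of $A$, which the algorithm need not know, and $W$ is an explicit bound on the solution. Thus the linear rate depends on $n$ alone. Some modification is necessary, since the original algorithm has no rate even for one fixed matrix (Theorem 4.1).

Linear rates for row action methods were proved by Iusem [12], Luo and Tseng [17], and Kostic and Salzo [15]. They need second derivatives, and the rates depend on the divergence and the matrix. Peyré [19] recently obtained $O(1/k)$ bounds on the dual objective for entropy-type divergences. For linear programming, Cole et al. [5] gave a first order method that is polynomial in a circuit imbalance and cubic in the logarithm of the objective and feasibility error. In our setting, bounds on objective values or residuals imply no rate for the distance to the solution (Example 6.1).

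The closest result on this distance is due to Hochbaum and Shanthikumar [11]. For an integer matrix and a separable convex objective, they approximate an optimal point by solving linear programs, in time polynomial in the largest subdeterminant $\Delta\geq\kappa$. Given an interior starting point, Theorem 5.3 and Section 6.2 replace this dependence by $\log\kappa$ and allow real matrices. The method of Chubanov [4] calls a linear programming solver and is polynomial in the encoding size of the instance. For rational matrices one may also combine the proximity theorem of [11] with cutting planes and lattice reduction [13]. That route needs integrality and quadratic storage, whereas our algorithm can be run with $O(n)$ storage, reading the rows one at a time. For linear objectives, operation counts independent of the costs go back to Tardos [22] and Vavasis and Ye [23].

Several of our tools are borrowed. We use the method of centers [20], Chubanov's idea of tightening one bound at a time by a projection procedure [3], and Tardos's ideas of normalizing the projected cost and fixing variables [22]. We also use Goebel's self-dual smoothing [9] and the Peaceman–Rachford iteration [16], [8]. The new step is Lemma 5.2. It finds a valid new bound on some variable, with an amount of work that depends on neither the objective nor the matrix.

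Sections 2 and 3 introduce the problem, Section 4 examines the algorithm of [18], and Section 5 presents the new one.

## 2 Inaccuracy functions and monotone curves

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and the constants in $O(\cdot)$ are absolute. Let $\varphi$ be a decreasing bijection of $(0,\infty)$ onto itself, and let $\psi=\varphi^{-1}$. Both act on vectors coordinatewise.

**Definition 2.1** (Inaccuracy function). For $u,v>0$ and positive vectors $x,z$, let

$$S(u,v)=\int_{\psi(v)}^{u}(v-\varphi(t))\,dt,\qquad S(x,z)=\sum_{j=1}^nS(x_j,z_j).$$

**Remark 2.1.** We have $S(u,v)\geq0$, with equality exactly when $v=\varphi(u)$. The partial derivatives are $v-\varphi(u)$ and $u-\psi(v)$. The function $S(x,\varphi(y))$ is a separable Bregman divergence of $x$ and $y$.

**Definition 2.2** (Curves). Let $f:[l,h]\to\mathbb R$ be nonincreasing. The *curve of $f$* is its graph, completed by vertical segments at the jumps, an upward vertical ray at $l$ and a downward vertical ray at $h$. For $K>1$, a *$K$-regular curve* is the graph of a function on $\mathbb R$ whose difference quotients lie in $[-K,-1/K]$.

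Any two points of a curve of either kind satisfy $(u-u')(v-v')\leq0$.

**Lemma 2.1.** *Let $\Gamma$ be the curve of a nonincreasing function, with $(0,0)\in\Gamma$. For $K>1$ put*

$$\Gamma^K=\{(u-v/K,\ v-u/K):(u,v)\in\Gamma\}.$$

*Then $\Gamma^K$ is a $K$-regular curve through the origin. For $(\xi,\zeta)\in\Gamma^K$ and $(u',v')\in\Gamma$,*

$$(\xi-u')(\zeta-v')\leq\frac{u'^2+v'^2}{4K}.\tag{1}$$

*Proof.* If $u$ increases by $a\geq0$ and $v$ decreases by $b\geq0$, then $\xi$ increases by $a+b/K$ and $\zeta$ decreases by $b+a/K$. The ratio of these changes lies in $[1/K,K]$. As $\Gamma$ is connected and unbounded at both ends, $\xi$ takes every real value.

The left side of (1) equals

$$(u-u')(v-v')+\frac{uv}{K^2}+\frac{u(u'-u)+v(v'-v)}{K}.$$

The first two terms are nonpositive. Moreover $u(u'-u)\leq u'^2/4$ and $v(v'-v)\leq v'^2/4$. □

## 3 Duality and proximity

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $0<m<n$. Denote its row space by $\mathcal L$ and its columns by $A_j$. Let the rows of $B$ form a basis of $\mathcal L^\perp$.

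**Problem 3.1** (Young programming). Given $\hat x,\hat z>0$, find positive vectors $x,z$ with

$$x\in\hat x+\mathcal L^\perp,\qquad z\in\hat z+\mathcal L,\qquad z=\varphi(x).$$

A positive pair satisfying the first two conditions is called *feasible*.

**Theorem 3.1** (Duality theorem [14]; see [18, Theorem 3.2 and Corollary 3.1]). *Problem 3.1 has a unique solution $(x^*,z^*)$, and every feasible pair satisfies*

$$S(x,z)=S(x,z^*)+S(x^*,z).\tag{2}$$

*In particular, $x^*$ is the unique minimizer of $S(\cdot,\hat z)$ over the primal feasible vectors, and $z^*$ is the unique minimizer of $S(\hat x,\cdot)$ over the dual feasible vectors.*

Let $2\omega$ be the smallest and $M$ the largest of the coordinates of $\hat x$ and $\hat z$. Put

$$W=2M+\varphi(\omega)+\psi(\omega)+S(\hat x,\hat z)/\omega.\tag{3}$$

**Lemma 3.2.** *We have $x^*\in[\psi(W),W]^n$ and $z^*\in[\varphi(W),W]^n$. The vectors $\hat x$ and $\hat z$ lie in the respective boxes, at distance at least $\omega$ from the boundary.*

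*Proof.* For $t\geq\psi(\omega)$ we have $\hat z_j-\varphi(t)\geq\omega$. By (2),

$$\omega(x_j^*-\psi(\omega))\leq S(x_j^*,\hat z_j)\leq S(\hat x,\hat z).$$

So $x_j^*\leq W$, and symmetrically $z_j^*\leq W$. The lower bounds follow from $z^*=\varphi(x^*)$. The last claim holds because $\psi(W)\leq\omega$, $\varphi(W)\leq\omega$ and $W\geq2M$. □

Hence the primal and the dual problem are both instances of the following one.

**Problem 3.2** (Box problem). Let $\varphi_j:[l_j,h_j]\to\mathbb R$ be nonincreasing, not necessarily continuous, and let $l<\hat x<h$ and $\hat z\in\mathbb R^n$. Minimize

$$F(x)=\sum_{j=1}^n\int_{\hat x_j}^{x_j}(\hat z_j-\varphi_j(t))\,dt\quad\text{subject to}\quad Ax=A\hat x,\quad l\leq x\leq h.$$

**Definition 3.1** (Circuit imbalance [7]). An *elementary vector* of a subspace is a nonzero vector of it with minimal support. Let $\kappa$ be the largest ratio $|d_i/d_j|$, where $d_j\ne0$ and $d$ is an elementary vector of $\mathcal L$ or $\mathcal L^\perp$.

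This number is finite for every real matrix. Every vector $w$ of a subspace is a sum of elementary vectors $d$ that *conform* to it, meaning that $d_iw_i>0$ whenever $d_i\neq0$ [21]. The next lemma is a standard consequence, in the spirit of [11].

**Lemma 3.3.** *Let $X$ be the feasible set of Problem 3.2, possibly with some coordinates fixed. Let $x^\circ$ minimize $F$ on $X$, and let $y$ minimize $F$ on $X'=\{x\in X:x_j=t\}$. Then some minimizer of $F$ on $X$ is within $\kappa|t-x_j^\circ|$ of $y$ in the maximum norm.*

*Proof.* Decompose $y-x^\circ$ into conforming elementary vectors of $\mathcal L^\perp$. Let $d$ be the sum of those whose $j$th coordinate is nonzero. Then $\|d\|_\infty\leq\kappa|t-x_j^\circ|$.

The points $x^\circ+d$ and $y-d$ lie coordinatewise between $x^\circ$ and $y$. Hence $x^\circ+d\in X'$ and $y-d\in X$. Convexity in each coordinate gives

$$F(x^\circ+d)+F(y-d)\leq F(x^\circ)+F(y).$$

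Since $F(x^\circ+d)\geq F(y)$, the point $y-d$ minimizes $F$ on $X$. □

## 4 Speed of the row action algorithm

Let $a^{(k)}$ and $b^{(k)}$ be the rows of $A$ and $B$, written as column vectors. In terms of its feasible iterates, the primal-dual algorithm of [18] repeats the following sweep.

> **Algorithm 1** One sweep of the Mályusz–Varga algorithm
>
> **Input:** a feasible pair $(x,z)$
>
> **for** $k=1,\dots,m$ **do** $z:=z+ta^{(k)}$, where $t$ solves $a^{(k)}\cdot\psi(z+ta^{(k)})=a^{(k)}\cdot x$
>
> **for** $k=1,\dots,n-m$ **do** $x:=x+tb^{(k)}$, where $t$ solves $b^{(k)}\cdot\varphi(x+tb^{(k)})=b^{(k)}\cdot z$

**Remark 4.1.** We do not rely on Theorem 5.1 of [18]. Its proof uses Corollary 3.3 of that paper, whose conclusion is equivalent to $(x-\hat x)\cdot(z-\hat z)=0$. For $n\geq3$ this does not follow from the single primal and single dual equation assumed there.

**Theorem 4.1.** *Let*

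$$A=\begin{pmatrix}1&1&0&0\\1&-1&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0&1&1\\0&0&1&-1\end{pmatrix}.$$

*For every sequence $\epsilon_k\to0$ in $(0,1)$ there are $\varphi,\hat x,\hat z$ such that the pair obtained by $k$ sweeps satisfies $\|x^k-x^*\|_\infty\geq\epsilon_k$ and $\|z^k-z^*\|_\infty\geq\epsilon_k$ for all $k$.*

*Proof.* Choose $1=\gamma_0>\gamma_1>\dots\to0$ with $\gamma_{2k}\geq\epsilon_k$. Let $\tau$ be the odd continuous function on $[-1,1]$ with slope $\frac12\min_{i\leq k}(\gamma_i-\gamma_{i+1})$ on $[\gamma_{k+1},\gamma_k]$. The functions $\tau(s)$ and $s\pm\tau(s)$ are strictly increasing, and

$$2\tau(\gamma_k)\leq\gamma_k-\gamma_{k+1}.\tag{4}$$

Put $\varphi(t)=8-t$ on $[4,5]$, $\varphi(t)=2+\tau(7-t)$ on $[6,8]$, and $\varphi(t)=8\varphi(8)/t$ for $t\geq8$. Interpolate linearly on $[5,6]$, and extend to $(0,4)$ so that $\varphi=\psi$. Let

$$x^*=(4,7,4,2),\quad z^*=(4,2,4,7),\quad \hat x=x^*+(0,0,1,\tau(1)),\quad \hat z=z^*+(1,\tau(1),0,0).$$

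Then $(x^*,z^*)$ is the solution.

For $|s|\leq1$ and $z=z^*+(s,\pm\tau(s),0,0)$ we have $\psi(z)=x^*-(s,\pm s,0,0)$. With the minus sign, $\psi(z)$ satisfies the first primal equation, and with the plus sign it satisfies the second. Steps along the first row preserve $z_1-z_2$, and steps along the second preserve $z_1+z_2$. So after $k$ single steps $z=z^*+(s_k,(-1)^k\tau(s_k),0,0)$, where

$$s_0=1,\qquad s_{k+1}+\tau(s_{k+1})=s_k-\tau(s_k).$$

If $s_k\geq\gamma_k$, then (4) gives

$$s_{k+1}+\tau(s_{k+1})\geq\gamma_k-\tau(\gamma_k)\geq\gamma_{k+1}+\tau(\gamma_{k+1}),$$

and hence $s_{k+1}\geq\gamma_{k+1}$. By induction $s_{2k}\geq\epsilon_k$. The same computation applies to the last two coordinates of $x$. □

The slowness comes from extreme slopes of $\varphi$. We next consider curves that do not have them.

**Problem 4.1** (Regular problem). Let $\mathcal N$ be a subspace of $\mathbb R^{n'}$, where $n'\leq n$, and let $c\in\mathcal N$. Given one $K$-regular curve for each coordinate, find $\xi\in\mathcal N$ and $\zeta\in c+\mathcal N^\perp$ such that each $(\xi_j,\zeta_j)$ lies on its curve.

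Here a pair is feasible if it lies in $\mathcal N\times(c+\mathcal N^\perp)$. We apply Algorithm 1 with orthonormal bases of $\mathcal N^\perp$ and $\mathcal N$ as rows. Let $P$ be the orthogonal projection onto $\mathcal N$.

If all the curves are lines $\xi_j+\zeta_j=w_j$, the steps along different rows do not interfere, and one sweep solves the problem. In particular, with $c=0$, one sweep computes $Pw$.

For general curves we define a *linearized sweep*. Take the point $(u_j,v_j)$ of the $j$th curve with $u_j-v_j=\xi_j-\zeta_j$. Replace the curve by the line of slope $-1$ through this point, and do one sweep. With $e=u-\xi=v-\zeta$, the result is

$$\xi^+=\xi+2Pe,\qquad \zeta^+=\zeta+2(e-Pe).\tag{5}$$

This is the Peaceman–Rachford iteration. The following estimates are of a well-known type [8], [17].

**Lemma 4.2.** *Let $K\geq2$. Problem 4.1 has a unique solution $(\tilde\xi,\tilde\zeta)$.*

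*(i) A linearized sweep contracts the distance between feasible pairs by the factor $q=\frac{K-1}{K+1}\leq \exp(-2/K)$, and it fixes the solution.*

*(ii) Without linearization, $O(n^2K^2\log K)$ sweeps reduce $\|\zeta-\tilde\zeta\|$ by the factor $K^{-2}$.*

*Proof.* (i) Let $\mathrm d$ denote the difference between the quantities belonging to two feasible pairs. Regularity gives $|\mathrm du_j+\mathrm dv_j|\leq q|\mathrm du_j-\mathrm dv_j|$. Primal and dual differences are orthogonal, so

$$\|\mathrm d\xi^+\|^2+\|\mathrm d\zeta^+\|^2=\|\mathrm du+\mathrm dv\|^2\leq q^2\|\mathrm du-\mathrm dv\|^2=q^2(\|\mathrm d\xi\|^2+\|\mathrm d\zeta\|^2).$$

A pair is fixed exactly when $e=0$, that is, when it is a solution. Banach's fixed point theorem gives existence and uniqueness.

(ii) Write the $j$th curve as $\xi_j=\psi_j(\zeta_j)$, and let

$$G(\zeta)=\sum_j\int_{\tilde\zeta_j}^{\zeta_j}(\tilde\xi_j-\psi_j(t))\,dt.$$

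This function is $1/K$-strongly convex and has a $K$-Lipschitz gradient. Each step on $\zeta$ minimizes $G$ along a row. It therefore decreases $G$ by at least $1/(2K)$ times the squared norm of the change in $\nabla G$.

Let $D$ be the total decrease in a sweep that ends at $\zeta^+$. Each row $a$ is orthogonal to the gradient just after its own step. The Cauchy–Schwarz inequality then gives $(a\cdot\nabla G(\zeta^+))^2\leq2KnD$. By strong convexity on $c+\mathcal N^\perp$,

$$G(\zeta^+)\leq\tfrac K2\|(I-P)\nabla G(\zeta^+)\|^2\leq n^2K^2D.$$

So each sweep divides $G$ by at least $1+(nK)^{-2}$. The claim follows, since $2G(\zeta)$ lies between $K^{-1}\|\zeta-\tilde\zeta\|^2$ and $K\|\zeta-\tilde\zeta\|^2$. □

## 5 A linearly convergent primal-dual algorithm

We first treat Problem 3.2. The algorithm maintains bounds $l,h$, a set $J$ of free indices, and a point $x$ with $Ax=A\hat x$ and $l<x<h$. The current feasible set is

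$$X=\{x':Ax'=A\hat x,\ l\leq x'\leq h,\ x'_j=x_j\text{ for }j\notin J\}.$$

For $j\in J$ put

$$\sigma_j=\min\{x_j-l_j,\ h_j-x_j\},\qquad g_j=\frac{\sigma_j}{x_j-l_j}-\frac{\sigma_j}{h_j-x_j}.$$

Let $P$ be the orthogonal projection onto $\mathcal N=\{\xi\in\mathbb R^J:\sum_{j\in J}\sigma_j\xi_jA_j=0\}$, and let

$$p=Pg,\qquad r=P\big(\sigma_j(\hat z_j-\varphi_j(x_j))\big)_{j\in J}.$$

We call $x$ *centered* if $\|p\|\leq1/4$.

> **Algorithm 2** Box reduction
>
> **Input:** an instance of Problem 3.2 and $\delta>0$
>
> $x:=\hat x$, $J:=\{1,\dots,n\}$
>
> **repeat:** compute $\sigma,p,r$, and take the first step that applies.
>
> 1. *Centering.* If $\|p\|>1/4$, set $x_j:=x_j+\sigma_jp_j/(16\|p\|)$ for all $j\in J$.
> 2. *Fixing.* If $\sigma_j\leq\delta$ for some $j\in J$, remove one such $j$ from $J$.
> 3. *Stopping.* If $r=0$ (in particular if $J=\emptyset$), **return** $x$.
> 4. *Cutting.* Select a bound $l_j$ or $h_j$ by the rule below, and move it halfway towards $x_j$.

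To state the rule, we give a pair $(x',z')$ the local coordinates

$$\xi_j=\frac{x'_j-x_j}{\sigma_j},\qquad \zeta_j=\frac{\sigma_j(z'_j-\varphi_j(x_j))}{\sqrt n\,\|r\|}\qquad(j\in J).\tag{6}$$

If $x'\in X$, then $\xi\in\mathcal N$. If $z'\in\hat z+\mathcal L$, then $\zeta\in c+\mathcal N^\perp$, where $c=r/(\sqrt n\|r\|)$ has norm $n^{-1/2}$.

In these coordinates, the restriction of $\varphi_j$ to the current interval $[l_j,h_j]$ becomes a nonincreasing function $f_j$. Its domain contains $[-1,1]$, and $f_j(0)=0$. Let $\Gamma_j$ be its curve, and let $K=50n^3$.

**C1.** If $|f_j(1/2)|>6\sqrt n$ for some $j$, select $h_j$. Otherwise, if $|f_j(-1/2)|>6\sqrt n$ for some $j$, select $l_j$.

**C2.** If C1 selects nothing, consider Problem 4.1 with the curves $\Gamma_j^K$. Do $\lceil K\log K\rceil$ linearized sweeps from $(0,c)$, obtaining $(\xi,\zeta)$. Take $j$ with $|\zeta_j|$ largest. Select $h_j$ if $\zeta_j>0$, and $l_j$ otherwise.

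We measure progress by

$$\Phi(x')=\sum_{j=1}^n\big(\log(x'_j-l_j)+\log(h_j-x'_j)\big),\qquad \Phi^*=\max_{x'\in X}\Phi(x'),$$

always taken with the current bounds. The arguments of the logarithms are called *slacks*.

**Lemma 5.1.**

*(i) A centering step keeps $x$ feasible with positive slacks, and increases $\Phi(x)$ by at least $1/128$.*

*(ii) If $x$ is centered, then every $x'\in X$ satisfies $\|\xi\|\leq3n$, with $\xi$ as in (6).*

*(iii) A cutting step decreases $\Phi^*$ by at least $1/4$.*

*Proof.* A displacement $\xi\in\mathcal N$ multiplies the two slacks of a free coordinate $j$ by $1+y_j^-$ and $1+y_j^+$, where

$$y_j^-=\frac{\sigma_j\xi_j}{x_j-l_j},\qquad y_j^+=-\frac{\sigma_j\xi_j}{h_j-x_j}.$$

We have $\max\{|y_j^-|,|y_j^+|\}=|\xi_j|$ and $\sum_j(y_j^-+y_j^+)=g\cdot\xi=p\cdot\xi$.

(i) Here $\xi=p/(16\|p\|)$, so $|y_j^\pm|\leq1/16$. In this range $\log(1+y)\geq y-y^2$. The increase is therefore at least $\|p\|/16-2/256\geq1/128$.

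(ii) One of $y_j^\pm$ is nonnegative and the other is at least $-1$. Hence $|\xi_j|\leq y_j^-+y_j^++2$. Summation gives $\|\xi\|\leq\|\xi\|/4+2n$, which implies the claim.

(iii) Choose numbers $\theta_j^\pm$, one equal to $\pm p_j$ and the other zero, so that $\theta_j^-y_j^-+\theta_j^+y_j^+=p_j\xi_j$. Summing over all slacks of free coordinates, we have

$$\sum(1-\theta)y=0,\qquad\sum\theta^2\leq1/16.$$

For $t>-1$ and $|\theta|\leq1/4$,

$$\log(1+t)\leq(1-\theta)t-\theta-\log(1-\theta)\leq(1-\theta)t+\theta^2.$$

Take a point $x'$ of the new feasible set with positive slacks. Its new slacks, divided by the old slacks of $x$, are the numbers $1+y$, except that the moved bound gives $1+y-1/2$. Thus

$$\Phi_{\rm new}(x')-\Phi_{\rm old}(x)\leq-\tfrac12\cdot\tfrac34+\tfrac1{16}<-\tfrac14.$$

Since $\Phi_{\rm old}(x)\leq\Phi^*_{\rm old}$, the claim follows. □

**Lemma 5.2.** *A cutting step removes no minimizer of $F$ from $X$.*

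*Proof.* Let $x^\circ$ be a minimizer. The constraints are polyhedral, so Lagrange multipliers exist. That is, there is $z^\circ\in\hat z+\mathcal L$ such that the local coordinates of $(x^\circ,z^\circ)$ satisfy $(\xi_j^\circ,\zeta_j^\circ)\in\Gamma_j$ for all $j\in J$.

Both slacks of coordinate $j$ are at least $\sigma_j$. It therefore suffices to prove $\xi_j^\circ\leq1/2$ when $h_j$ is selected. The case of $l_j$ is symmetric.

The curves contain the origin, so $\xi_i^\circ\zeta_i^\circ\leq0$ for every $i$. By Lemma 5.1(ii),

$$\sum_i|\xi_i^\circ\zeta_i^\circ|=-\xi^\circ\cdot\zeta^\circ=-\xi^\circ\cdot c\leq3\sqrt n.\tag{7}$$

Suppose that C1 selects $h_j$. If $\xi_j^\circ>1/2$, then $|\zeta_j^\circ|\geq|f_j(1/2)|>6\sqrt n$, which contradicts (7).

Suppose now that C2 is used. Then $|\zeta_i^\circ|\leq6\sqrt n$ for every $i$. If $|\xi_i^\circ|\geq1/2$, this follows from (7). Otherwise it follows from monotonicity and the failure of C1. Consequently

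$$\|\xi^\circ\|^2+\|\zeta^\circ\|^2\leq45n^2.\tag{8}$$

Let $(\tilde\xi,\tilde\zeta)$ solve the regular problem in C2. Its curves are $K$-regular and contain the origin, so

$$\max\{\|\tilde\xi\|^2,\|\tilde\zeta\|^2\}\leq-K\,\tilde\xi\cdot\tilde\zeta=-K\,\tilde\xi\cdot c\leq K\|\tilde\xi\|.$$

Both norms are therefore at most $K$. Since $\|\tilde\zeta-c\|\leq\|\tilde\zeta\|$, the starting pair is within $2K$ of the solution. By Lemma 4.2(i), the final pair is within $2/K$ of it. In particular,

$$\zeta\in c+\mathcal N^\perp,\qquad\|\zeta-\tilde\zeta\|\leq\frac1{2n}.\tag{9}$$

As $P\zeta=c$, we have $\|\zeta\|\geq n^{-1/2}$. So if $h_j$ is selected, then $\zeta_j\geq1/n$. By (9), $\tilde\zeta_j\geq1/(2n)$, and hence $\tilde\xi_j<0$.

Assume that $\xi_j^\circ>1/2$. Then $\zeta_j^\circ\leq0$, and

$$(\tilde\xi_j-\xi_j^\circ)(\tilde\zeta_j-\zeta_j^\circ)\leq-\frac1{4n}.$$

We bound the corresponding products for the other coordinates by (1) and (8). Since $\tilde\xi-\xi^\circ\in\mathcal N$ and $\tilde\zeta-\zeta^\circ\in\mathcal N^\perp$,

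$$0=(\tilde\xi-\xi^\circ)\cdot(\tilde\zeta-\zeta^\circ)\leq-\frac1{4n}+\frac{45n^2}{4K}<0.$$

This is a contradiction. □

**Theorem 5.3.** *Suppose that in Problem 3.2 we have $h_j-l_j\leq W$ and $l_j+\delta\leq\hat x_j\leq h_j-\delta$ for all $j$. Put $\Lambda=\log(8nW/\delta)$. Algorithm 2 stops after $O(n\Lambda)$ steps, which use $O(n^4\log n\cdot\Lambda)$ sweeps in total. Its output is feasible and lies within $3n^2\kappa\delta$ of an optimal solution in the maximum norm.*

*Proof.* We first show that a coordinate has slacks at least $\delta/(8n)$ when it is fixed. Let $x'$ be the current point at the start, or just after a cut. Its free slacks are at least $\delta/2$. Only centering steps follow until a centered point $x$ is reached, so $x'$ is still in $X$ at that time. By Lemma 5.1(ii),

$$\delta/2\leq(1+3n)\sigma_j\leq4n\sigma_j\qquad(j\in J).$$

Fixing restricts $\mathcal N$ to the vectors with one coordinate zero, so it does not increase $\|p\|$. Hence $x$ does not move again before the next cut. This proves the claim, and the slacks of fixed coordinates never change.

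It follows that $\Phi^*\geq2n\log(\delta/(8n))$ after every cut. Initially $\Phi^*\leq2n\log W$, and no step increases $\Phi^*$. By Lemma 5.1(iii), there are at most $8n\Lambda$ cuts.

The value $\Phi(x)$ starts at no less than $2n\log\delta$ and never exceeds $2n\log W$. A cut lowers it by $\log2$, and fixing leaves it unchanged. By Lemma 5.1(i), there are at most $1280n\Lambda$ centering steps. There are at most $n$ fixing steps. Every step uses at most $2+\lceil K\log K\rceil$ sweeps, which gives the stated counts.

At termination $r=0$. The subgradient $(\hat z_j-\varphi_j(x_j))_j$ of $F$ is then orthogonal to $X-x$, so $x$ minimizes $F$ on the final set $X$.

Now follow the steps backwards. Centering does not change $X$, and by Lemma 5.2 cutting does not change the set of minimizers. Just before $j$ is fixed, every minimizer satisfies $|x_j^\circ-x_j|\leq3n\sigma_j\leq3n\delta$. By Lemma 3.3, each minimizer after that step is within $3n\kappa\delta$ of a minimizer before it. Summing over at most $n$ fixing steps proves the error bound. □

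We return to the Young programming problem.

> **Algorithm 3** Primal-dual algorithm
>
> **Input:** $A$, $B$, $\varphi$, $\hat x>0$, $\hat z>0$
>
> Compute $\omega$ and $W$ as in (3), and set $\delta_0:=\omega/(8n)$.
>
> **for** $i=0,1,2,\dots$ **do**
>
> 1. Obtain $x^i$ by Algorithm 2 with $\delta=\delta_i$, applied to $\min\{S(x,\hat z):Ax=A\hat x,\ x\in[\psi(W),W]^n\}$, starting from $\hat x$.
> 2. Obtain $z^i$ by Algorithm 2 with $\delta=\delta_i$, applied to $\min\{S(\hat x,z):Bz=B\hat z,\ z\in[\varphi(W),W]^n\}$, starting from $\hat z$.
> 3. Set $\delta_{i+1}:=\delta_i^2/W$.

As in [18], one may stop when the duality gap $S(x^i,z^i)$ is small enough.

**Theorem 5.4.** *For every instance of Problem 3.1, the pairs $(x^i,z^i)$ are feasible and converge to $(x^*,z^*)$. For every $0<\epsilon\leq\omega$, after*

$$O\big(n^4\log n\cdot\log(n\kappa W/\epsilon)\big)$$

*sweeps in exact arithmetic, the latest pair and all later ones satisfy*

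$$\|x^i-x^*\|_\infty\leq\epsilon,\qquad\|z^i-z^*\|_\infty\leq\epsilon.$$

*Proof.* We have $\delta_i\leq\omega$. By Theorem 3.1 and Lemma 3.2, the two box problems satisfy the hypotheses of Theorem 5.3, and their unique solutions are $x^*$ and $z^*$. Hence $(x^i,z^i)$ is feasible, and both errors are at most $3n^2\kappa\delta_i$, which decreases to zero.

Put $L_i=\log(W/\delta_i)=2^i\log(8nW/\omega)$. Then $\log(8nW/\delta_i)\leq2L_i$, so rounds $0,\dots,i$ together use $O(n^4\log n\cdot L_i)$ sweeps. Let $i$ be the first index with $3n^2\kappa\delta_i\leq\epsilon$. If $i=0$, then $L_i\leq\log(8nW/\epsilon)$. Otherwise $L_i=2L_{i-1}<2\log(3n^2\kappa W/\epsilon)$. In both cases $L_i=O(\log(n\kappa W/\epsilon))$. □

Thus, for some absolute constant $c_0>0$ and all large $k$, the error after $k$ sweeps is at most $n\kappa W\exp(-c_0k/(n^4\log n))$.

**Remark 5.1.** The proof uses the output of C2 only through (9). By Lemma 4.2(ii), we may instead run Algorithm 1 on the curves $\Gamma_j^K$ without linearization, for $O(n^8\log n)$ sweeps. Theorems 5.3 and 5.4 then hold with $n^9$ in place of $n^4$.

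## 6 Examples and implementation

### 6.1 Two examples

**Example 6.1.** Let $A=(1\ \ 1)$ and $x^*=z^*=(1,1)$. Let $\varphi(1)=1$ and

$$\varphi(1+t)=1-\operatorname{sign}(t)\exp(-1/|t|)\qquad(0<|t|\leq1/2).$$

For $k\geq2$ take $x=(1+1/k,\,1-1/k)$. The pair $(x,z^*)$ is feasible, and both $S(x,z^*)$ and $\|\varphi(x)-z^*\|_\infty$ are at most $\exp(-k)$. Yet $\|x-x^*\|_\infty=1/k$. Flatter functions make the discrepancy arbitrarily large. So Theorem 5.4 does not follow from linear convergence of the duality gap or of the residuals.

**Example 6.2.** Every instance in Theorem 4.1 has $n=4$, $\kappa=1$, $\omega\geq1$ and $W\leq48$. Algorithm 3 therefore solves all of them in $O(\log(2/\epsilon))$ sweeps, for $\epsilon\leq1$, with one absolute constant.

### 6.2 Implementation

A linearized sweep needs the point of $\Gamma_j^K$ on a line $\xi-\zeta=w$. This is the image of the point $(u,v)\in\Gamma_j$ with $u-v=w/(1+1/K)$. The number $u$ lies between $0$ and $w$, and $t-f_j(t)$ is increasing, so $u$ can be located by bisection.

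Approximate points are enough. Suppose that $e$ in (5) is computed with Euclidean error at most $K^{-2}$. The iterates remain feasible, and by Lemma 4.2(i) the accumulated error is at most $2K^{-2}/(1-q)\leq2/K$. As $4/K\leq1/(2n)$, condition (9) still holds. The iterates have norm $O(K)$, so $O(\log n)$ bisection steps per coordinate suffice.

Orthonormalization costs $O(n^3)$ operations in each step of Algorithm 2, and a linearized sweep costs $O(n^2)$. Hence Algorithm 2 uses $O(n^6\log n\cdot\Lambda)$ arithmetic operations, square roots and comparisons, and $O(n^5\log^2n\cdot\Lambda)$ values of the functions $\varphi_j$. No exact one-dimensional minimization is required.

Orthonormalization can also be avoided, since the matrix enters only through $P$. Let $\bar A$ have the columns $\sigma_jA_j$, $j\in J$. Then $Pw=w-\bar A^Ty$, where $\bar A\bar A^Ty=\bar Aw$. In exact arithmetic, the conjugate gradient method [10] solves this consistent positive semidefinite system in at most $m$ iterations. Each iteration needs two passes over the rows of $A$. In this form, Algorithm 3 reaches accuracy $\epsilon\leq\omega$ in $O(n^5\log n\cdot\log(n\kappa W/\epsilon))$ passes over the unchanged rows of $A$ and $B$. It reads one row at a time and stores $O(n)$ numbers.

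## 7 Conclusions, further research

The primal-dual row action algorithm of [18] admits no general rate. A modified algorithm solves every Young programming problem with linear convergence of the primal and dual iterates themselves, at a rate that depends only on the number of variables.

Our bounds count exact real operations. We make no claim about bit complexity or numerical stability, and we have not tested the method in practice. The powers of $n$ are probably far from optimal. It would also be interesting to know whether $\kappa$ can be removed from the logarithm.
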